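# The worst-case impact of entity resolution mistakes on learning from vertically partitioned data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several data providers hold different features of the same $n$ entities, link their records with some mistakes, and train a regularized linear classifier on the result. Hardy et al. (2017) model the mistakes as $T$ swaps of magnitude $\xi$. They bound the drift of the classifier by a multiple of $\xi T^2/n$, for a quadratic loss under strong regularization.

We give two kinds of results in their model. First, we bound the drift for every differentiable convex loss, every regularization strength and any number of providers. Second, we prove matching lower bounds. For the quadratic and logistic losses, these determine the worst-case drift up to constant factors, jointly in the rate and magnitude of the mistakes, the regularization and the norm of the classifier. For the quadratic loss, mistakes within a class cost $\xi^2T/n$ and mistakes between classes cost $\xi T/n$, and we find the optimal leading constants. The logistic loss has an additional regime in which the drift grows as $\xi^{3/2}\sqrt{T/n}$. The lower bounds also show that the between-class term of the earlier theorem needs a correction.

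## 1 Introduction

Learning from vertically partitioned data starts by deciding which records describe the same entity. This step makes mistakes, so the learned classifier $\hat\theta^*$ differs from the classifier $\theta^*$ that perfect linkage would give. We call $\|\hat\theta^*-\theta^*\|$ the *drift*. Guarantees on margins, losses and generalization can all be derived from it.

Scale the observations to lie in the unit ball. Suppose the mistakes consist of $T$ swaps of magnitude $\xi$, of which $T_+$ act between classes. For the ridge-regularized Taylor approximation of the logistic loss, the main theorem of Hardy et al. (2017) states that

$$\|\hat\theta^*-\theta^*\|\le \frac{\xi T^2}{n}\|\theta^*\|+\frac{\xi^{3/2}\,T\,T_+}{4n}.\tag{1}$$

It assumes a *data-model calibration* condition, which forces the regularization strength $\lambda$ to be at least a constant. For fixed $\xi$, the bound vanishes only when $T=o(\sqrt n)$.

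**Contributions.** Write $p=T/n$ and $p_+=T_+/n$.

- We prove upper bounds that need no calibration and no restriction on $T$.
  - Theorem 1 covers every differentiable convex loss and every strongly convex regularizer. It depends on the loss through first and second differences of its derivative.
  - Theorem 2 gives the bound $(p\xi^2\|\theta^*\|/4+p_+\xi)/\lambda$ for the Taylor loss. Both constants are optimal.
- We prove matching lower bounds, using two providers and three features.
  - Theorem 3 determines the worst-case drift for the Taylor and logistic losses at every regularization strength, with no logarithmic gap.
  - Theorem 4 shows, loss by loss, that all four moduli in Theorem 1 are necessary.
- We derive two consequences. Among twice continuously differentiable convex classification losses, only quadratic ones satisfy a bound like that of Theorem 2. The worst-case excess loss on the true data is quadratic in the drift.

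Section 2 discusses related work. Section 3 defines the model and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

## 2 Related work

Our model is that of Hardy et al. (2017). Nock et al. (2018, Theorem 6) state the same bound (1) for general quadratic losses, and treat other sufficiently regularized losses through local quadratic approximations. A later conference paper in this line is Nock et al. (2021). Our quantitative comparisons refer to the 2017 and 2018 statements.

Two general arguments already give a linear dependence on $T$, and we claim no novelty for that alone. Algorithmic stability (Bousquet and Elisseeff, 2002) treats each affected row as an arbitrary replacement. The transport argument multiplies the total displacement of the rows by a Lipschitz constant of the gradient; see Nayak et al. (2026, Lemma L.2) for a recent bound of this type. Neither uses the fact that a swap moves two nearby rows in opposite directions. Table 1 shows that both then lose at least a factor $1/(\xi r)$, where $r$ bounds $\|\theta^*\|$.

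| Approach | Loss | Order of the bound | All $\lambda$ | Tight |
|---|---|---|---|---|
| Hardy et al.; Nock et al. (2018) | Taylor | $Tp\,\xi r$ | no | no |
| Stability | logistic | $p/\lambda$ | yes | no |
| Transport | both | $p\xi(1+r)/\lambda$ | yes | no |
| This paper | Taylor | $p\xi^2r/\lambda$ | yes | yes |
| This paper | logistic | $p\xi^2r/\lambda+\min\{p\xi^2r^2/\lambda,\sqrt{p\xi^3r^3/\lambda}\}$ | yes | yes |

*Table 1: Drift caused by mistakes within classes when $\xi r\le1$, below the trivial ceiling $R$ of Section 3.3.*

The statistical literature studies estimators that correct for linkage errors under probabilistic assumptions. These include known linkage probabilities (Lahiri and Larsen, 2005), Gaussian designs (Slawski and Ben-David, 2019), and candidate links chosen independently of the sample (Chen et al., 2026). Here the data are arbitrary and the mistakes may depend on them.

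We borrow three ideas. Hardy et al. observed that a swap changes the Gram matrix by a term of rank two. Patrini et al. (2016) isolated the losses whose odd part is linear, for which labels act only through the mean operator. Adding points that steer a convex learner to a prescribed model is familiar from machine teaching and data poisoning (Liu and Zhu, 2016; Koh et al., 2022).

## 3 Impact of entity resolution: parameters

The ideal sample is $S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Vector norms are Euclidean. The objective is

$$\ell_S(\theta)=\frac1n\sum_iF(y_i\theta^\top x_i)+\mathrm{Reg}(\theta).$$

The loss $F:\mathbb R\to\mathbb R$ is convex and differentiable. The regularizer is closed, proper and $\lambda$-strongly convex, with $\lambda>0$. The ridge penalty $\gamma\theta^\top\Gamma\theta$ has $\lambda=2\gamma\lambda_{\min}(\Gamma)$. The *Taylor loss* is $F(z)=\log2-z/2+z^2/8$.

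The unit ball is only a normalization. Dividing all observations by $X_*$ multiplies classifiers by $X_*$ and divides $\lambda$ by $X_*^2$.

### 3.1 Modelling the mistakes

A *swap* selects two rows $u,v$ and a set $J$ of features, and exchanges the entries of the two rows in $J$. Labels stay in place. The swap acts *between classes* if $y_u\ne y_v$. With two providers A and B, the set $J$ always consists of the features of B. Letting $J$ vary covers any number of providers.

Let $x_{t,i}$ be row $i$ after $t$ swaps, and let $\hat x_i=x_{T,i}$. The linked sample is $\hat S=\{(\hat x_i,y_i)\}$. The minimizers of $\ell_S$ and $\ell_{\hat S}$ are $\theta^*$ and $\hat\theta^*$.

For swap $t$, write $x_{t-1,v}-x_{t-1,u}=a_t+b_t$, with $b_t$ supported in $J$ and $a_t$ supported outside $J$. Then

$$x_{t,u}=x_{t-1,u}+b_t,\qquad x_{t,v}=x_{t-1,v}-b_t=x_{t-1,u}+a_t.\tag{2}$$

### 3.2 The assumption on the mistakes

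**Definition 1.** A sequence of swaps is *$\xi$-local* if $a_t$, $b_t$ and $x_{t,i}-x_i$ have norm at most $\xi$ for all $t$ and $i$.

For two providers this is the magnitude assumption of Hardy et al. Their $(\epsilon,\tau)$-accuracy requires each of these three vectors, say $q$, to satisfy
$$|q^\top w|\le\epsilon\max_j|x_j^\top w|+\tau\|w\|\quad\text{for all }w,$$
where $j$ ranges over the one or two true rows involved. They set $\xi=\epsilon+\tau$. Taking $w=q$ gives $\|q\|\le\xi$. Conversely, a $\xi$-local sequence is $(0,\xi)$-accurate.

### 3.3 Key parameters

Fix $r>0$, to be used as a bound on $\|\theta^*\|$. Put

$$h=\xi r,\qquad I=[-r-h,\ r+h],\qquad G(z)=F'(z)+F'(-z).$$

Thus $h$ bounds the change that the mistakes cause in the score of any row under $\theta^*$.

**Definition 2.** The *moduli of $F$ at radius $r$* are

$$\begin{aligned}
\omega_1&=\max|F'(z+w)-F'(z)|,&\nu_0&=\max|G(z)|,\\
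\omega_2&=\max|F'(z+w)-F'(z)-F'(z'+w)+F'(z')|,&\nu_1&=\max|G(z+w)-G(z)|.
\end{aligned}$$

The maxima are over $|w|\le h$ and $|z-z'|\le h$, with all arguments in $I$. We set

$$\Omega_1(r)=8p\,\omega_1+p_+\nu_0,\qquad\Omega_2(r)=p\,\omega_2+p_+\nu_1.$$

**Definition 3.** Take $\mathrm{Reg}(\theta)=\frac\lambda2\|\theta\|^2$. The *worst-case drift* $D=D(p,p_+,\xi,\lambda,r)$ is the supremum of $\|\hat\theta^*-\theta^*\|$ over all $n$ and $d$, all samples with $\|\theta^*\|\le r$, and all $\xi$-local sequences with $T\le pn$ and $T_+\le p_+n$.

We study $D$ in the range

$$0\le p_+\le p\le1,\qquad0<\xi\le1,\qquad\lambda>0,\qquad0<r\le R:=\min\{1/\lambda,1/\sqrt\lambda\}.\tag{3}$$

For the Taylor and logistic losses, $\|\theta^*\|\le R$ always holds, by (9) below. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $F$.

## 4 Theoretical assessment

### 4.1 A drift bound for convex losses

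**Theorem 1.** *Suppose the swaps are $\xi$-local and $\|\theta^*\|\le r$. With $\Omega_j=\Omega_j(r)$,*

$$\|\hat\theta^*-\theta^*\|\le\Delta:=\frac{\xi\,\Omega_1}{\lambda}+\min\left\{\frac{(1+\xi)\,\Omega_2}{\lambda},\ \sqrt{\frac{h\,\Omega_2}{\lambda}}\right\}.$$

*Moreover, $\ell_{\hat S}(\theta^*)-\ell_{\hat S}(\hat\theta^*)\le\lambda\Delta^2$.*

(Proof in Appendix I.) The second difference $\omega_2$ appears because the two halves of a swap cancel to first order. The square root comes from convexity. A mistake shifts a score by at most $h$, so its effect on the slope of the loss only has to be counted over the first $h$ units by which retraining moves that score.

### 4.2 Optimal constants for the Taylor loss

**Theorem 2.** *For the Taylor loss with a ridge penalty, every $\xi$-local sequence satisfies*

$$\|\hat\theta^*-\theta^*\|\le\frac{p\xi^2\|\theta^*\|/4+p_+\xi}{\lambda}.\tag{4}$$

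*Here $\lambda$ may be replaced by the least eigenvalue of the Hessian of $\ell_{\hat S}$.*

*Conversely, let $0<\xi\le1$, $\lambda>0$, $T_+\le T$ and $n>6T$. There is a $\xi$-local instance with two providers, $d=2$, $\mathrm{Reg}=\frac\lambda2\|\cdot\|^2$ and $\theta^*\neq0$ for which*

$$\|\hat\theta^*-\theta^*\|\ge\frac{p\xi^2\|\theta^*\|/4+p_+\xi}{\lambda+p\xi^2/2}.\tag{5}$$

(Proof in Appendix II.) To compare with (1), recall that data-model calibration requires $n\ge4\xi$ and $\lambda/2+(1-\epsilon)^2\sigma^2/8\ge1$. Here $\sigma^2$ is a variance of numbers in $[0,1]$, so $\sigma^2\le1/4$ and $\lambda\ge31/16$. The first term of (4) is then at most $\xi/(7T)$ times the first term of (1). The second is at most $3/(T\sqrt\xi)$ times the second term of (1).

When $T\sqrt\xi$ is small, (1) can fail. Take the instance of (5) with $\gamma=1$, $\Gamma$ the identity, $\xi=1/4$, $T=T_+=1$ and $n\ge7$. Then $\lambda=2$ and the hypotheses of (1) hold. By (9), $\|\theta^*\|\le1/4$, so (1) would bound the drift by $3\xi/(8n)$. By (5), the drift exceeds $0.49\,\xi/n$. The correct power of $\xi$ in the between-class term is therefore $1$.

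### 4.3 The worst-case drift

We say that $F$ is of *logistic type* if:

- it is nonnegative, convex and $C^3$, with $F''$ and $F'''$ bounded and $F''(0)>0$;
- $F(z)-F(-z)=-z$ for all $z$, and $F'(z)\to0$ as $z\to+\infty$.

Examples are the logistic loss $\log(1+e^{-z})$ and the Matsushita loss $(\sqrt{1+z^2}-z)/2$.

**Theorem 3.** *Let $h=\xi r$ and $\phi=\min\{1,h\}$. Throughout the range (3), $D\asymp\min\{R,\Phi\}$, where*

$$\Phi=\begin{cases}
\dfrac{\xi\,(p_++p\,h)}{\lambda}&\text{for the Taylor loss},\\[3mm]
\dfrac{\xi\,(p_++p\,\phi)}{\lambda}+\min\left\{\dfrac{p\,\phi^2}{\lambda},\ \phi\sqrt{\dfrac{p\,h}{\lambda}}\right\}&\text{for a loss of logistic type}.
\end{cases}$$

*The lower bounds hold with two providers and $d=3$.*

(Proof in Appendices III and IV.) For logistic regression with $p_+=0$ and $1\le r\le1/\xi$, there are three regimes:

$$\Phi\asymp\begin{cases}
p\,\xi^2r^2/\lambda&\text{if }p/\lambda\le1/h,\\
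\sqrt{p\,\xi^3r^3/\lambda}&\text{if }1/h\le p/\lambda\le r^2/h,\\
p\,\xi^2r/\lambda&\text{if }p/\lambda\ge r^2/h.
\end{cases}$$

We attain the middle regime by chaining about $1/h$ local swaps. The chain exchanges features between two distant groups of rows at which the loss has different curvatures.

In our constructions, $\hat S$ could itself be an ideal sample linked without mistakes. Any estimator of the ideal classifier that sees only $\hat S$ therefore errs by at least half the drift in one of these two situations. When $\Phi\le r$, both ideal classifiers have norm $\lesssim r$. In that range, no processing of the linked data improves the worst-case rate.

For a general loss, Theorem 1 is sharp when mistakes are rare, up to constant factors in the bound and in the radius. The limit below is an analogue of the gross-error sensitivity of Hampel (1974).

**Theorem 4.** *Let $F$ be convex and differentiable, normalized so that $F'(0)=-1/2$. There is $c>0$, depending only on $F$, such that throughout (3),*

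$$\liminf_{t\downarrow0}\frac{D(tp,tp_+,\xi,\lambda,r)}{t}\ge\frac{\xi\,\Omega_1(cr)+\Omega_2(cr)}{70\,\lambda}.$$

(Proof in Appendix V.) Theorem 1 bounds the same ratio from above by $2(\xi\Omega_1(r)+\Omega_2(r))/\lambda$.

**Corollary 5.** *Let $F$ be convex and $C^2$, with $F'(0)=-1/2$. Then $D(p,0,\xi,\lambda,r)\lesssim p\xi^2r/\lambda$ holds throughout (3) if and only if $F$ is a polynomial of degree at most two.*

(Proof in Appendix V.) Hardy et al. chose a quadratic loss because it suits additively homomorphic encryption. Corollary 5 shows that this choice also reduces the worst-case effect of mistakes within classes.

### 4.4 Margins and loss on the true data

By Theorem 1 and the Cauchy–Schwarz inequality, $\hat\theta^*$ correctly classifies every example with $\|x\|\le1$ and $y\,\theta^{*\top}x>\Delta$. In the terminology of Hardy et al., it is *immune* at margin $\Delta$. For the loss on the true data we again have the exact order.

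**Corollary 6.** *In the setting of Theorem 3, suppose $\Phi\le r$. Over the instances of Definition 3,*

$$\sup\ \big[\ell_S(\hat\theta^*)-\ell_S(\theta^*)\big]\asymp\lambda\Phi^2.$$

(Proof in Appendix V.) For fixed $\xi,\lambda,r$ this is of order $(T/n)^2$, whereas the earlier bound is of order $T^2/n$. It stays below the usual $n^{-1/2}$ term of generalization bounds up to $T=O(n^{3/4})$, in place of $T=O(n^{1/4})$.

## 5 Conclusion

We have determined, up to constant factors, how far entity resolution mistakes can move a ridge-regularized Taylor or logistic classifier. Mistakes within a class have a second-order effect in their magnitude, and mistakes between classes have a first-order effect. This makes precise the advice of Hardy et al. and Nock et al. to concentrate on avoiding the latter.

Two questions remain. For other convex losses, our bounds match only when mistakes are rare. Also, Theorem 3 fixes the rate $T/n$ and allows $n$ to be large, so smaller bounds may hold for the logistic loss when $T$ itself is small.

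# Appendix

Throughout, $\delta=\hat\theta^*-\theta^*$. We write $f_y(z)=yF'(yz)$ for the derivative of $z\mapsto F(yz)$, and abbreviate $f_{y_i}$ to $f_i$ for a row $i$. Since $I$ is symmetric, the first and second differences of both $f_{+1}$ and $f_{-1}$ are bounded by $\omega_1$ and $\omega_2$. Also $f_{+1}-f_{-1}=G$.

## I Proof of Theorem 1

Put $z_i=\theta^{*\top}x_i$, $\hat z_i=\theta^{*\top}\hat x_i$, $d_i=\delta^\top x_i$ and $\hat d_i=\delta^\top\hat x_i$. By locality, $|\theta^{*\top}x_{t,i}-z_i|\le h$, so all these scores $\theta^{*\top}x_{t,i}$ lie in $I$. Let $\mathrm{clip}(d)=\max\{-h,\min\{h,d\}\}$.

**Lemma A.** *Let $L:\mathbb R\to\mathbb R$ be convex and differentiable, and let $|\hat z-z|\le h$. For every real $d$,*
$$L(\hat z+d)-L(\hat z)\ge L'(z)\,d+\big(L'(\hat z)-L'(z)\big)\,\mathrm{clip}(d).$$

*Proof.* If $|d|\le h$, this is the tangent inequality at $\hat z$. If $d>h$, the tangent inequalities at $\hat z$ and $\hat z+h$ give
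$$L(\hat z+d)-L(\hat z)\ge L'(\hat z)\,h+L'(\hat z+h)(d-h).$$
Since $\hat z+h\ge z$, we have $L'(\hat z+h)\ge L'(z)$, which proves the claim. The case $d<-h$ follows by reflection. ∎

**Lemma B.** *Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz, let $\psi_i=\psi(\hat d_i)$, and put*
$$Q=\frac1n\sum_i\Big\{\big(f_i(\hat z_i)-f_i(z_i)\big)\psi_i+f_i(z_i)(\hat d_i-d_i)\Big\}.$$
*Then $|Q|\le\xi\,\Omega_1\|\delta\|+\Omega_2\max_i|\psi_i|$.*

*Proof.* Expand $f_i(\hat z_i)-f_i(z_i)$ and $\hat d_i-d_i$ as telescoping sums over the swaps, keeping their multipliers $\psi_i$ and $f_i(z_i)$ fixed.

Consider swap $t$, acting on rows $u,v$. Let $\chi=1$ if it acts between classes, and $\chi=0$ otherwise. Put
$$z=\theta^{*\top}x_{t-1,u},\qquad z'=\theta^{*\top}x_{t,v},\qquad w=\theta^{*\top}b_t.$$
By (2), $|z-z'|\le h$ and $|w|\le h$. The swap moves the score of row $u$ from $z$ to $z+w$, and that of row $v$ from $z'+w$ to $z'$. With $U=f_u(z+w)-f_u(z)$ and $U'=f_v(z'+w)-f_v(z')$, its contribution to $nQ$ is
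$$(U-U')\psi_u+U'(\psi_u-\psi_v)+\big(f_u(z_u)-f_v(z_v)\big)\,\delta^\top b_t.$$

We bound the three terms.

1. We have $|U-U'|\le\omega_2+\chi\nu_1$.
2. We have $|U'|\le\omega_1$. Locality and (2) give
$$\|\hat x_u-\hat x_v\|\le\|\hat x_u-x_{t-1,u}\|+\|a_t\|+\|x_{t,v}-\hat x_v\|\le5\xi,$$
so $|\psi_u-\psi_v|\le5\xi\|\delta\|$.
3. Consecutive members of the list $z_u,z,z',z_v$ differ by at most $h$. Hence $|f_u(z_u)-f_v(z_v)|\le3\omega_1+\chi\nu_0$. Also $|\delta^\top b_t|\le\xi\|\delta\|$.

The contribution is thus at most $(8\omega_1+\chi\nu_0)\xi\|\delta\|+(\omega_2+\chi\nu_1)\max_i|\psi_i|$ in absolute value. Sum over $t$ and divide by $n$. ∎

*Proof of Theorem 1.* Optimality of $\theta^*$ means that $-\frac1n\sum_if_i(z_i)x_i$ is a subgradient of $\mathrm{Reg}$ at $\theta^*$. Therefore
$$\mathrm{Reg}(\hat\theta^*)-\mathrm{Reg}(\theta^*)\ge-\frac1n\sum_if_i(z_i)d_i+\frac\lambda2\|\delta\|^2.$$
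Apply Lemma A to $L(z)=F(y_iz)$ at $(z_i,\hat z_i,\hat d_i)$, average over $i$, and add the last inequality. With $\psi=\mathrm{clip}$, this gives
$$E:=\ell_{\hat S}(\theta^*)-\ell_{\hat S}(\hat\theta^*)\le-Q-\frac\lambda2\|\delta\|^2.$$
Strong convexity of $\ell_{\hat S}$ gives $E\ge\frac\lambda2\|\delta\|^2$. Since $\|\hat x_i\|\le1+\xi$, Lemma B yields

$$\lambda\|\delta\|^2\le E+\frac\lambda2\|\delta\|^2\le\xi\Omega_1\|\delta\|+\Omega_2\min\{(1+\xi)\|\delta\|,\ h\}.\tag{6}$$

The first entry of the minimum gives $\|\delta\|\le(\xi\Omega_1+(1+\xi)\Omega_2)/\lambda$. The second gives $\|\delta\|\le\xi\Omega_1/\lambda+\sqrt{h\Omega_2/\lambda}$. Hence $\|\delta\|\le\Delta$.

Write $\Delta=\Delta_1+\Delta_2$ for the two summands in its definition. Whichever entry attains the minimum in $\Delta_2$, we have $\Omega_2\min\{(1+\xi)\Delta,h\}\le\lambda\Delta_2\Delta$. So (6) gives $E\le\lambda\Delta_1\Delta+\lambda\Delta_2\Delta=\lambda\Delta^2$. ∎

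## II Proof of Theorem 2

By (2), swap $t$ adds $-(a_tb_t^\top+b_ta_t^\top)$ to $\sum_ix_ix_i^\top$ and adds $(y_u-y_v)b_t$ to $\sum_iy_ix_i$. Let $\hat H$ be the Hessian of $\ell_{\hat S}$, which is constant and has eigenvalues at least $\lambda$. Then

$$\hat H\delta=\nabla\ell_S(\theta^*)-\nabla\ell_{\hat S}(\theta^*)=\frac1n\sum_t\Big[\tfrac14(a_tb_t^\top+b_ta_t^\top)\theta^*+\tfrac12(y_u-y_v)b_t\Big],\tag{7}$$

where $u,v$ depend on $t$. Since $a_t\perp b_t$, the matrix $a_tb_t^\top+b_ta_t^\top$ has operator norm $\|a_t\|\|b_t\|\le\xi^2$. This proves (4).

For (5), give the first coordinate to A and the second to B. Build $S$ from the following rows.

- Take $T$ pairs, each consisting of $(\xi/2,\xi/2)$ and $(-\xi/2,-\xi/2)$. In $T_+$ of the pairs, the first row has label $-1$. All other labels are $+1$.
- Add a mirror image of each of these $2T$ rows, with the same label and the second coordinate negated.
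- Add $n-4T$ rows $(1,0)$ with label $+1$.

By symmetry, $\theta^*_2=0$. The first coordinate of $\sum_iy_ix_i$ is $n-4T-2T_+\xi>0$, so $\theta_1^*=\|\theta^*\|>0$.

Swap the second coordinates within each of the $T$ original pairs. This sequence is $\xi$-local. Afterwards,
$$\sum_i\hat x_{i1}\hat x_{i2}=-T\xi^2,\qquad\sum_i\hat x_{i2}^2=T\xi^2,\qquad\sum_iy_i\hat x_{i2}=2T_+\xi.$$
With $\kappa=p\xi^2/4$, stationarity of $\hat\theta^*$ in the second coordinate reads
$$(\lambda+\kappa)\delta_2-\kappa\delta_1=\kappa\|\theta^*\|+p_+\xi.$$
The left side is at most $(\lambda+2\kappa)\|\delta\|$, which proves (5). ∎

## III Constructions for the lower bounds

In this section $F'(0)=-1/2$, $\mathrm{Reg}=\frac\lambda2\|\cdot\|^2$, and (3) holds. A differentiable convex function has a continuous derivative, so we can fix $z_0\in(0,1]$ with $F'\le-1/4$ on $[-z_0,z_0]$. Put
$$\beta(t)=\frac{z_0}{32\max\{1,|t|\}},\qquad r_0=\frac{z_0\,r}{64}.$$
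Since $\lambda R=1/\max\{1,R\}$ and $r\le R$,

$$\beta(R)=\frac{z_0\lambda R}{32},\qquad\lambda r_0\le\frac{\beta(R)}2\le\frac{\beta(r_0)}2.\tag{8}$$

### III.1 Weighted samples

An *atom* is a labelled point in the unit ball of $\mathbb R^3$, together with a mass. We write points as $(a,b)$, where A holds $a\in\mathbb R^2$ and B holds $b\in\mathbb R$. A *weighted sample* is a finite list of atoms of total mass at most $3/4$. Its objective is the mass-weighted sum of the losses plus $\mathrm{Reg}$.

An *exchange* takes two atoms $((a,b),y)$ and $((a',b'),y')$ of equal mass $m$ and interchanges $b$ and $b'$. It is *admissible with length $k$*, for an integer $k\ge1$, if:

- $|b-b'|\le\xi$, $\|a-a'\|\le k\xi$ and $km\le p$;
- $(a',b)$ lies in the unit ball;
- when $y\ne y'$, also $k=1$ and $m\le p_+$.

**Lemma C.** *Suppose the minimizer of a weighted sample has norm less than $r$. Then $D$ is at least the distance by which an admissible exchange moves this minimizer.*

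*Proof.* For large $n$, replace each atom of mass $m_j$ by $\lfloor nm_j\rfloor$ copies. Add $k-1$ *relay* rows $(a+j(a'-a)/k,\ b)$, for $1\le j<k$, with label $y$. Pad with zero rows to reach $n$ rows.

Pair the copies of the two exchanged atoms. For one pair, call its members row $0$ and row $k$, with the relays numbered between them. Swap third coordinates between rows $(k,k-1)$, then $(k-1,k-2)$, and so on down to $(1,0)$. Row $0$ now holds $b'$ and rows $1,\dots,k$ hold $b$. The relays therefore have their original values and can serve the next pair.

Every row involved holds $b$ or $b'$ at all times, so the whole sequence is $\xi$-local. It has $k\lfloor nm\rfloor\le pn$ swaps, of which at most $p_+n$ act between classes.

As $n\to\infty$, the gradients of the ideal and linked objectives converge pointwise to those of the two weighted objectives. A $\lambda$-strongly convex function $\ell$ has its minimizer within $\|\nabla\ell(\theta)\|/\lambda$ of any point $\theta$. Hence both minimizers converge, and $\|\theta^*\|\le r$ for large $n$. ∎

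From now on, $\theta^*$ and $\hat\theta^*$ also denote the weighted minimizers before and after an exchange. The next lemma lets us prescribe $\theta^*$.

**Lemma D.** *Let $e$ be a unit vector, $t\in\mathbb R$ and $|g|\le\beta(t)$. There is $w\in[-1,1]$ such that the atom $(we,+1)$ of mass $1/8$ contributes $-ge$ to the gradient at every $\theta$ with $\theta^\top e=t$. If $t=0$, then $w=16g$.*

*Proof.* We need $-\frac18wF'(wt)=g$. The left side vanishes at $w=0$. At $w=32g$ we have $|w|\le1$ and $|wt|\le z_0$, so it has the sign of $g$ and absolute value at least $|g|$. Apply the intermediate value theorem. For $t=0$ the equation is $w/16=g$. ∎

We call this atom a *counterweight* along $e$.

### III.2 First differences

**Lemma E.** *Let $|z|,|z'|\le r_0/2$ and $|z-z'|\le\xi r_0/2$. For labels $y,y'$, put $V=|f_y(z)-f_{y'}(z')|$. Let $0\le m\le\min\{p,1/4\}$, with $m\le p_+$ if $y\ne y'$. Suppose*
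$$m\xi V\le\beta(R)\qquad\text{and}\qquad\frac{m\,|zf_y(z)+z'f_{y'}(z')|}{r_0}\le\frac{\beta(R)}2.$$
*Then $D\ge m\xi V/(6\lambda)$.*

*Proof.* Take two atoms of mass $m$: the point $(z/r_0,\xi/4,\xi/4)$ with label $y$, and the point $(z'/r_0,-\xi/4,-\xi/4)$ with label $y'$. Their exchange is admissible with length 1.

Let $e=(0,1,1)/\sqrt2$. At $(r_0,0,0)$, the gradient of their losses plus $\mathrm{Reg}$ has the following components.

- Along the first axis, its absolute value is at most $\beta(R)/2+\lambda r_0\le\beta(r_0)$, by (8).
- Along $e$, it is a number $g$ with $|g|=m\xi V/(2\sqrt2)\le\beta(R)\le\beta(0)$.
- Along $(0,1,-1)$, it is zero.

Adding counterweights along the first axis and along $e$ makes $\theta^*=(r_0,0,0)$.

After the exchange, every atom except the second counterweight is orthogonal to $e$. So $t=e^\top\hat\theta^*=e^\top\delta$ satisfies
$$\lambda t=-2gF'(16gt).$$
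If $|t|\le R$, then $|16gt|\le z_0$, and hence $|t|\ge|g|/(2\lambda)\ge m\xi V/(6\lambda)$. If $|t|>R$, the same bound holds because $m\xi V\le\beta(R)\le\lambda R$. Lemma C completes the proof. ∎

### III.3 Second differences

**Lemma F.** *Let $0<Z\le r_0/2$ and $K=\max_{|s|\le2Z}|F'(s)|$. Let $z,z',w\in[-Z,Z]$ satisfy $|w|\le\xi r_0$ and $|z-z'|\le k\xi r_0$, for an integer $k\ge1$. Let*
$$0<m\le\min\{p/k,\,1/8\},\qquad8mKZ\le r_0\,\beta(r_0).$$
*Let $y,y'$ be labels, with $k=1$ and $m\le p_+$ if $y\ne y'$. Suppose $\eta,W>0$ are such that*
$$\big|f_y(z+w+\eta_1)-f_y(z+\eta_2)-f_{y'}(z'+w+\eta_3)+f_{y'}(z'+\eta_4)\big|\ge W\tag{$*$}$$
*whenever all $|\eta_j|\le\eta$. Then*
$$D\ge\frac14\min\left\{\frac{mW}\lambda,\ \sqrt{\frac{mW\eta}\lambda},\ \frac{\eta\,r_0}Z\right\}.$$

*Proof.* Put $s=\min\{1/2,\sqrt{\lambda\eta/(mW)}\}$. Take four atoms of mass $m$: the points $(z/r_0,\pm s,0)$ with label $y$, and the points $(z'/r_0,\pm s,w/r_0)$ with label $y'$. All their coordinates have absolute value at most $1/2$.

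At $(r_0,0,r_0)$, the second coordinate of the gradient vanishes by symmetry. The other two have absolute value at most $\lambda r_0+4mKZ/r_0\le\beta(r_0)$. Counterweights along the first and third axes therefore make $\theta^*=(r_0,0,r_0)$, which has norm less than $r$.

Exchange the two atoms whose second coordinate is $+s$. This is admissible with length $k$. Under $\theta^*$, these two atoms now have scores $z+w$ and $z'$. The two atoms with second coordinate $-s$ keep their scores $z$ and $z'+w$.

Passing to $\hat\theta^*$ changes each of the four scores by at most $(s+2Z/r_0)\|\delta\|$. If this quantity exceeds $\eta$, then
$$\|\delta\|\ge\min\left\{\frac\eta{2s},\frac{\eta r_0}{4Z}\right\},\qquad\text{where}\quad\frac{\eta}{2s}\ge\frac12\sqrt{\frac{mW\eta}{\lambda}}.$$
Otherwise, stationarity in the second coordinate and $(*)$ give $\lambda|\hat\theta_2^*|\ge msW$. In that case
$$\|\delta\|\ge\frac{msW}\lambda=\min\left\{\frac{mW}{2\lambda},\sqrt{\frac{mW\eta}\lambda}\right\}.$$
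Lemma C completes the proof in both cases. ∎

## IV Proof of Theorem 3

### IV.1 Upper bounds

For both kinds of loss, $G\equiv-1$. Thus $F'(0)=-1/2$, $\nu_0=1$ and $\nu_1=0$. The Taylor loss has $\omega_1=h/4$ and $\omega_2=0$. For a loss of logistic type, $F'$ is nondecreasing with limits $-1$ and $0$, so
$$\omega_1\le\min\{1,\|F''\|_\infty h\}\lesssim\phi,\qquad\omega_2\le\min\{2,\|F'''\|_\infty h^2\}\lesssim\phi^2.$$
In both cases $\Delta\lesssim\Phi$ for every $r>0$, and Theorem 1 gives $D\lesssim\Phi$.

Next, let $\theta$ be the minimizer for a sample whose rows have norm at most $M$. By stationarity, $\lambda\|\theta\|^2$ is the average of $-zF'(z)$ over the margins $z$ of the rows. Convexity and $F\ge0$ give $-zF'(z)\le\min\{z/2,F(0)\}$. Hence

$$\|\theta\|\le\min\left\{\frac M{2\lambda},\sqrt{\frac{F(0)}\lambda}\right\}.\tag{9}$$

Using $M=1$ for $S$ and $M=2$ for $\hat S$ gives $D\lesssim R$.

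### IV.2 Lower bounds

We may assume $p>0$. It suffices to show $D\gtrsim\min\{R,B\}$ for each summand $B$ of $\Phi$.

**Step 1: the terms linear in $p$ and $p_+$.** Apply Lemma E with $z=-z'=\zeta:=\xi r_0/4$. The left side of its second condition is then $m\xi V/4$, so that condition follows from the first.

Let $\bar p=p$ for equal labels and $\bar p=p_+$ for unequal labels. Choose $m=\min\{\bar p/4,\ \beta(R)/(\xi V)\}$. By (8),
$$D\gtrsim\min\{R,\ \bar p\,\xi V/\lambda\}.$$
For $(y,y')=(-1,1)$, we have $V=2|F'(-\zeta)|\ge1$. For $y=y'=1$, we have $V=F'(\zeta)-F'(-\zeta)$. This is $\zeta/2\asymp h$ for the Taylor loss. It is $\gtrsim\phi$ for a loss of logistic type, because $F''(0)>0$ and $F'$ is nondecreasing.

This settles the Taylor loss and the first two terms for a loss of logistic type.

**Step 2: small $h$.** This step uses only that $F$ is convex and $C^2$, that $F'(0)=-1/2$, and that $F''$ is not constant. We show that there are $h_0\in(0,1]$ and $r_1\ge1$, depending only on $F$, such that

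$$D\gtrsim\min\left\{\frac{ph^2}\lambda,\ \sqrt{\frac{ph^3}\lambda},\ hr\right\}\qquad\text{if }h\le h_0\text{ and }r\ge r_1.\tag{10}$$

Fix $z,z'$ with $\kappa:=F''(z)-F''(z')>0$, and take $y=y'=1$. Let $w>0$ and $|\eta_j|\le w/4$. By the mean value theorem, the expression inside the absolute value in $(*)$ equals
$$(w+\eta_1-\eta_2)F''(\bar z)-(w+\eta_3-\eta_4)F''(\bar z')$$
for some $\bar z,\bar z'$ within $2w$ of $z,z'$. By continuity of $F''$, there are $c_1\in(0,1/4]$ and $h_0\in(0,1]$ such that $(*)$ holds with $\eta=c_1w$ and $W=\kappa w/2$ whenever $w\le h_0$.

For $h\le h_0$, take
$$w=\xi r_0=z_0h/64,\qquad Z=\max\{1,|z|,|z'|\},\qquad k=\lceil|z-z'|/w\rceil\lesssim1/h.$$
Let $r_1=128Z/z_0$. If $r\ge r_1$, then $r_0\ge2Z$ and $r_0\beta(r_0)=z_0/32$. Since $K$ and $Z$ depend only on $F$, Lemma F applies with $m=c_2ph$ for a small constant $c_2$. This gives (10).

**Step 3: large $h$.** Let $F$ be of logistic type, and now put $\zeta=\xi r_0/6$. In Lemma F, take
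$$y=y'=1,\quad z=-\zeta,\quad z'=-3\zeta,\quad w=2\zeta,\quad Z=3\zeta,\quad\eta=\zeta/2,\quad k=1.$$
As $\zeta\to\infty$, the expression in $(*)$ tends to $0+1+1-1=1$, uniformly in the $\eta_j$. Since $r\ge h$, there is a constant $h_1\ge1$ such that, for $h\ge h_1$, we have $r_0\ge1$ and may take $W=1/2$.

Here $K\le1$, so the lemma applies with $m=\min\{p,1/h\}/8$. It gives $D\gtrsim\min\{m/\lambda,\sqrt{mh/\lambda},r\}$. If $p>1/h$, the first two entries are $\gtrsim r$, because $h\le r$ and $\lambda r^2\le1$. In all cases,

$$D\gtrsim\min\left\{\frac p\lambda,\ \sqrt{\frac{ph}\lambda},\ r\right\}\qquad\text{if }h\ge h_1.\tag{11}$$

**Step 4: the remaining term.** Put
$$A=\frac{p\xi\phi}\lambda,\qquad B=\min\left\{\frac{p\phi^2}\lambda,\ \phi\sqrt{\frac{ph}\lambda}\right\}.$$
Step 1 gave $D\gtrsim\min\{R,A\}$. We must show $D\gtrsim\min\{R,B\}$.

If $r<r_1$, then $\phi\le r_1\xi$, so $B\le r_1A$. If $B>\phi r$, then $B\le B^2/(\phi r)\le A$. Step 1 suffices in both cases.

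Otherwise $r\ge r_1$ and $B\le\phi r$. For $h\le h_0$ or $h\ge h_1$, (10) or (11) gives $D\gtrsim\min\{B,\phi r\}=B$. For $h_0<h<h_1$, replace $\xi$ by $\xi h_0/h$ and use (10). This replacement cannot increase $D$, and it changes $B$ and $\phi$ by bounded factors. ∎

## V Proofs of Theorem 4 and the corollaries

*Proof of Theorem 4.* Take $c=z_0/256$, so that $cr=r_0/4$, and evaluate all moduli at this radius. The points attaining them satisfy $|z|,|z'|\le r_0/2$ and $|w|,|z-z'|\le\xi r_0/4$. Terms that vanish need no proof.

In Lemma E, equal labels realize $V=\omega_1$, and opposite labels with $z=z'$ realize $V=\nu_0$.

In Lemma F, take $Z=r_0/2$ and $k=1$. By continuity of $F'$, there is $\eta>0$ for which equal labels allow $W=\omega_2/2$. Likewise, opposite labels with $z=z'$ allow $W=\nu_1/2$.

Use $m=tp$ for equal labels and $m=tp_+$ for opposite labels. For small $t$, all conditions on $m$ hold, and the first entry of the minimum in Lemma F is the smallest. The lower limit is therefore at least
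$$\frac1\lambda\max\left\{\frac{p\xi\omega_1}6,\ \frac{p_+\xi\nu_0}6,\ \frac{p\omega_2}8,\ \frac{p_+\nu_1}8\right\}.$$
Finally, $\xi\Omega_1+\Omega_2$ is at most $48+6+8+8=70$ times this maximum. ∎

*Proof of Corollary 5.* If $F''$ is constant and $T_+=0$, then (7) holds with $F''$ in place of $1/4$, and the bound follows.

Otherwise, use (10) with $r\ge r_1$, $\xi=h_0/r$ and $\lambda=1/r^2$, so that $R=r$. Its construction has no swaps between classes. For small enough $p$, it gives
$$D\gtrsim\frac{ph^2}\lambda=r\cdot\frac{p\xi^2r}\lambda.$$
Letting $r\to\infty$ rules out the bound. ∎

*Proof of Corollary 6.* Strong convexity gives $\ell_S(\hat\theta^*)-\ell_S(\theta^*)\ge\frac\lambda2\|\delta\|^2$. Since $\Phi\le r\le R$, Theorem 3 gives $D\asymp\Phi$. This proves the lower bound, and also shows that $\|\hat\theta^*\|\le Cr$ for a constant $C$.

For the upper bound, run the swaps backwards from $\hat S$ to $S$. The reversed sequence has the same $T$ and $T_+$, is $2\xi$-local, and starts from rows of norm at most 2. Divide all observations by 2. The sequence becomes $\xi$-local, classifiers are doubled, $\lambda$ becomes $\lambda/4$, and objective values are unchanged.

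The second statement of Theorem 1, at radius $2Cr$, now gives $\ell_S(\hat\theta^*)-\ell_S(\theta^*)\le\frac\lambda4\Delta'^2$, where $\Delta'$ is the bound for these parameters. Multiplying $r$ and $\lambda$ by constants changes $\Phi$ by a bounded factor, so Section IV.1 gives $\Delta'\lesssim\Phi$. ∎
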